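# Lower Bounds for Momentum Q-learning: The price of not forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm UCBMQ of Ménard et al. (2021) has regret $\widetilde O(\sqrt{H^3SAT}+H^4SA)$ over $T$ episodes of length $H$ in a tabular Markov decision process with $S$ states and $A$ actions. We ask whether a different momentum or a sharper bonus can reduce the factor $H^4$. When the initial states may follow an arbitrary sequence, the answer is no. For every regular momentum schedule, and every bonus that covers the estimation error, decays no faster than the estimator forgets, and converges on deterministic paths, the regret on some two-action problem is $\widetilde\Omega(H^4S)$ after $H^3S$ episodes. This matches the upper bound, and it holds *even if the bonus is computed from the true transitions*. We also prove that too little momentum, or the full momentum of speedy Q-learning, costs a factor superpolynomial in $H$. With a fixed initial state we obtain the lower bound $\widetilde\Omega(H^{5/2}S)$, so the conjectured second-order term $H^2SA$ is out of reach for these algorithms in that setting too.

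## 1 Introduction

| Algorithm | Second-order term | Initial states |
|---|---|---|
| Q-EarlySettled-Advantage (Li et al., 2021) | $\widetilde O(H^6SA)$ | arbitrary |
| MVP (Zhang et al., 2024) | $\widetilde O(H^2SA)$ | i.i.d. |
| UCBMQ (Ménard et al., 2021) | $\widetilde O(H^4SA)$ | fixed (see Section 3.3) |
| **Momentum Q-learning (Theorem 1)** | $\widetilde\Omega(H^4S)$ | arbitrary |
| **Momentum Q-learning (Theorem 3)** | $\widetilde\Omega(H^{5/2}S)$ | fixed |

*Table 1. Terms added to $\sqrt{H^3SAT}$ in the regret. The lower bounds are for $A=2$, learning rate $1/n$, and the momentum schedules and bonuses of Section 3.2.*

In an episodic Markov decision process (MDP) with stage-dependent transitions, the minimax regret is of order $\sqrt{H^3SAT}$ for large $T$ (Azar et al., 2017; Jin et al., 2018; Domingues et al., 2021; Zamir et al., 2026). The second-order term of a regret bound determines how many episodes an algorithm needs before it reaches this rate.

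Optimistic Q-learning (Jin et al., 2018) controls its bias by discarding most of its samples, and its bound misses the minimax rate by a factor $\sqrt H$. Ménard et al. (2021) keep the learning rate $1/n$ and remove the bias with a momentum term, an idea that goes back to speedy Q-learning (Azar et al., 2011). Their algorithm, UCBMQ, was the first to combine the minimax rate with a second-order term linear in $S$. They conjectured that the optimal second-order term is $H^2SA$. They traced their own $H^4SA$ to a momentum that grows with $H$, suggested that this growth is needed, and left open whether its cost can be avoided.

Later work turned to other algorithms. Li et al. (2021) obtained a term linear in $S$ with $O(HSA)$ space, and Zhang et al. (2024) proved the conjecture up to logarithms with a model-based method. Neither result says what momentum can achieve.

There is reason to suspect that $H^4$ comes from the analysis. The bonus of UCBMQ contains a term $H^3/n$, obtained by bounding the variance of the momentum separately at each step. Bounds of this kind can often be improved through the law of total variance. We show that this one cannot.

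The closest lower bounds that we know concern other methods. Without momentum, the rate $1/n$ is known to be exponentially slow in the horizon (Szepesvári, 1997; Even-Dar and Mansour, 2003; see also the discussion by Jin et al., 2018). Li et al. (2024) show that plain synchronous Q-learning is not minimax optimal. Simchowitz and Jamieson (2019) and Dann et al. (2021) prove instance-dependent lower bounds for classes of optimistic algorithms. The obstruction here is different: it is the noise that the momentum creates when neighboring states are updated at different times.

Our contributions are as follows.

- With arbitrary initial states and two actions, the second-order term $H^4S$ and the burn-in of $H^5S$ episodes are optimal, up to logarithms, over a large class of momentum schedules and bonuses. With a learning rate at most $\phi/n$, the lower bound is $H^4S/\phi^2$.
- A momentum rate $\kappa/n$ with $\kappa\le H/\log^4H$ loses a superpolynomial factor, which confirms that the momentum must scale with $H$. The momentum of speedy Q-learning also loses such a factor.
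- With a fixed initial state and learning rate $1/n$, the second-order term is $\widetilde\Omega(H^{5/2}S)$.

## 2 Setting

An MDP has $H$ steps, at most $S$ states per step and at most $A$ actions per state. States at different steps are regarded as different, so we drop the step index. The set of actions may depend on the state. Rewards are deterministic and lie in $[0,1]$. For a given state-action pair, $r$ is its reward, $p$ its transition distribution, and $pf=\sum_{s'}p(s')f(s')$.

**Learning problem.** Episode $t$ starts in a state $s_1^t$, and the agent follows a policy $\pi^t$. We consider a *fixed initial state*, as in Ménard et al. (2021), and *arbitrary initial states*, as in Jin et al. (2018) and Li et al. (2021). In the second case we only use sequences $(s_1^t)$ fixed in advance.

**Regret.** With $V^\star$ and $V^\pi$ the usual value functions,
$$R^T=\sum_{t=1}^T V^\star(s_1^t)-V^{\pi^t}(s_1^t).$$

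**Notation.** The letters $c,C$, with or without subscripts, denote positive universal constants. Throughout, $H$ exceeds a universal constant.

## 3 Lower bounds for momentum Q-learning

### 3.1 Intuition

Suppose that the states along a chain have been visited $n$ times, and that the upper bound at the end of the chain drops by $\Delta$. Let $1/m$ be the sum of the learning and momentum rates. Two effects slow the drop on its way to the start of the chain.

The first is *lag*. Each state needs about $m$ visits to pass the drop on, so $n/m$ steps hold it back for $n$ episodes.

The second is *noise*. Consider a state with two successors, only one of which has already dropped. For about $m$ visits its momentum term fluctuates by $\pm\Delta/m$, which leaves an error of order $\Delta/\sqrt m$. With learning rate $1/n$, this error lasts for $n$ further visits. Errors at different steps do not cancel, since positive errors stay in the upper bound and negative ones must be covered by the bonus. So $\sqrt m$ such steps also hold the drop back for $n$ episodes. The law of total variance does not prevent this, because different steps have their large variance in different episodes.

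Whatever $m$ is, a block of $\min(n/m,\sqrt m)\le n^{1/3}$ steps therefore yields $n$ over-optimistic episodes. Using the blocks of a chain one after another yields $Hn^{2/3}$ such episodes. We route these episodes through fresh chains, which thereby reach the count $Hn^{2/3}$ before their upper bounds have fallen. Then we repeat. The map
$$n\longmapsto Hn^{2/3}$$
has fixed point $H^3$, and $H^3$ episodes per chain with regret of order $H$ each give $H^4S$.

### 3.2 Algorithms

Fix a state-action pair. Suppose that its $k$-th visit occurs in episode $t$ and leads to $s'_k$. Let $U_k$ be the upper bound $\overline V^{t-1}$ on the states of the next step. Given a learning rate $\alpha_k$, a momentum rate $\gamma_k$ and $\eta_k=\alpha_k+\gamma_k$, the update of Ménard et al. (2021) is
$$
\begin{aligned}
Q_k&=(1-\alpha_k)Q_{k-1}+\alpha_k\big(r+U_k(s'_k)\big)+\gamma_k(U_k-B_{k-1})(s'_k),\\
B_k&=(1-\eta_k)B_{k-1}+\eta_kU_k,\qquad\qquad \overline Q_k=Q_k+\beta_k .
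\end{aligned}
$$
Here $B_k$ is the *bias-value function* of the pair and $\beta_k$ is its bonus. These quantities change only when the pair is visited. Initially $Q_0=0$ and $B_0=\beta_0=\overline V^0=H$, and $\overline V=0$ at step $H+1$. The agent is greedy with respect to $\overline Q$. After each episode, $\overline V^t(s)$ is set to $\max_a\overline Q^t(s,a)$, clipped to $[0,\overline V^{t-1}(s)]$.

**Rates.** The rates are deterministic and may depend on $H$ and $S$. We assume that they are *regular*:
$$\alpha_1=1,\qquad 0<\alpha_k\le\eta_k\le1,\qquad \alpha_k\le\phi/k,$$
with $\eta_k$ non-increasing and $k\eta_k$ non-decreasing. The *forgetting factor* $\phi$ lies in $[1,H/\log^2H]$. UCBMQ has $\alpha_k=1/k$ and $\eta_k=(H+1)/(H+k)$. Speedy Q-learning corresponds to $\alpha_k=1/k$ and $\eta_k=1$.

**Bonuses.** The bonus $\beta_k\ge0$ may depend on the entire history, on $T$, and on the true MDP. We use three conditions.

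- **(B1) Validity.** With probability at least $1-1/T$, we have $\overline Q_k\ge r+pB_k$ for every pair and every visit $k\ge1$ in the $T$ episodes.
- **(B2) Persistence.** $\beta_k\ge(1-\alpha_k)\beta_{k-1}$. For $\alpha_k=1/k$, this says that $k\beta_k$ is non-decreasing.
- **(B3) Convergence on a path.** There is a number $K$ with the following property. If a pair leads deterministically along a path of single-action states that cannot be reached in any other way, then $\sum_{k=1}^N(\overline Q_k-Q^\star)\le K\sqrt N$ for all $N\le T$.

Condition (B1) is the inequality from which Ménard et al. (2021) derive optimism. Condition (B2) holds for Hoeffding, Bernstein and Freedman radii, with empirical or exact variances. Condition (B3) only serves to turn over-optimism into regret, and $K$ only determines how large $S$ must be. The bonus of UCBMQ satisfies all three with $K=\widetilde O(H^4)$, by Lemma 7.

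### 3.3 Regret lower bounds

In all three theorems we assume $S\ge\max(H^2,K^2)$. The MDPs have at most two actions at the first step and one action elsewhere. They depend on $H$, $S$ and the rates, but not on the bonus.

**Theorem 1.** *For all regular rates, there are an MDP and a sequence of initial states such that, for every $T\ge H^3S/\phi^2$ and every bonus satisfying (B1)–(B3),*
$$\mathbb E R^T\ge\frac{H^4S}{\phi^2(\log H)^C}.$$

**Theorem 2.** *Consider regular rates with $\alpha_k=1/k$. Suppose that $\min(k\eta_k,\eta_k^{-1/2})\le\kappa$ for all $k$, where $1\le\kappa\le H/\log^4H$. There are an MDP, a sequence of initial states and $T\le Se^H$ such that, for every bonus satisfying (B1)–(B3),*
$$\mathbb E R^T\ge\exp\left(c\sqrt{\frac H{\kappa\log H}}\right)\left(\sqrt{H^3ST}+H^4S\right).$$

**Theorem 3.** *Consider regular rates with $\alpha_k=1/k$. There is an MDP with a fixed initial state such that, for every $T\ge H^{3/2}S$ and every bonus satisfying (B1) and (B3),*
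$$\mathbb E R^T\ge c\,\frac{H^{5/2}S}{\log^2H}.$$

The proofs are in Appendices D and E.

**Tightness.** Take $\phi=1$ in Theorem 1. At $T=H^3S$ the first-order term is only of order $H^3S$, so the theorem bounds the second-order term. The first-order term does not catch up until $T$ is about $H^5S$. Both orders match the guarantee of UCBMQ for $A=2$.

That guarantee is stated for a fixed initial state. Its proof uses the initial state only through the probabilities of reaching each pair in episode $t$, which must be predictable, and through the law of total variance within one episode. It therefore also applies to a sequence $(s_1^t)$ fixed in advance. It does not require the action sets to be equal. Our lower bounds do not rely on this remark.

**Scale of the momentum.** By Theorem 2, a bound of the form $\mathrm{poly}(H)\,\widetilde O(\sqrt{ST}+S)$ requires, for some $k$,
$$\frac{H}{k\log^4H}<\eta_k<\frac{\log^8H}{H^2}.$$
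Among the rates $\eta_k=(\kappa+1)/(\kappa+k)$, the choice $\kappa=H$ of UCBMQ is thus the smallest possible up to logarithms. Speedy Q-learning falls under Theorem 2 with $\kappa=1$.

**Comparison with model-based methods.** At $T=H^{3/2}S$, the algorithm of Zhang et al. (2024) has regret $\widetilde O(H^{9/4}S)$ on the MDP of Theorem 3. Momentum Q-learning without forgetting is polynomially worse.

### 3.4 Proof sketch of Theorem 1

**Step 1: One block holds a drop.** We start episodes at successive positions of a block, so that each state sees one successor drop before the other. If the bonus stops the drop on the way, (B2) makes the obstruction last. Otherwise the drop leaves lasting errors at a constant fraction of the steps (Lemma 4).

**Step 2: A chain holds it many times.** We treat the blocks in turn. If one block ends its turn with a low upper bound, the next one faces a large drop and Step 1 applies. So, in expectation, two consecutive blocks retain a constant fraction of the over-optimism.

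**Step 3: Iterate.** After $O(\log\log H)$ levels of chains, the counts are within a polylogarithmic factor of $H^3/\phi^2$. Each level loses a constant factor of over-optimism, so the total loss is also polylogarithmic.

**Step 4: From over-optimism to regret.** At the last level we offer a better action, which the agent declines.

## 4 Conclusion

With arbitrary initial states, the dependence of UCBMQ on the horizon cannot be improved by changing its momentum or its confidence intervals within our class. The results concern this class and are not minimax lower bounds. Three questions remain.

**Fixed initial state.** Here the best second-order term without forgetting lies between $H^{5/2}S$ and $H^4S$. We do not know the exponent.

**Dependency on $A$.** Our bounds are tight for a constant number of actions. Obtaining a factor $A$ would require control of how the bonus divides visits among the actions of a state.

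**Forgetting.** Theorem 1 weakens as $\phi$ grows, and it uses (B2). It leaves room for an algorithm that forgets targets, or releases its bonus, during an initial period only.

# Appendix

## A Notations

A state is *plain* if it has one action and reward zero. We identify it with its only pair. A subscript $k$ refers to the $k$-th visit, and a superscript $t$ to the end of episode $t$.

| Notation | Meaning |
|---|---|
| $v=\overline V$ | upper bound of a state |
| $b=pB$ | mean of the bias-value function |
| $\varepsilon=Q-r-b$ | estimation error |
| $z=\varepsilon+\beta$ | slack of the upper bound |
| $f_k=B_k-(1-\alpha_k)B_{k-1}=\eta_kU_k-\gamma_kB_{k-1}$ | function sampled at visit $k$ |
| $\xi_k=f_k(s'_k)-pf_k$ | noise at visit $k$ |

A *chain* of length $L$ and parameter $q$ consists of plain states $x_0,\dots,x_L$ and $y_i,y_i'$ for $1\le i\le L$. From $x_i$ the agent moves to $y_i'$ with probability $q$ and to $y_i$ otherwise. Both lead to $x_{i-1}$. We call $x_L$ the *top* and $x_0$ the *bottom*. A *corridor* is a deterministic path of plain states.

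## B Preliminaries

The update gives
$$Q_k-r=(1-\alpha_k)(Q_{k-1}-r)+f_k(s'_k),\qquad \varepsilon_k=(1-\alpha_k)\varepsilon_{k-1}+\xi_k.\tag{1}$$

From the first episode in which the inequality of (B1) would fail, replace the bonus by $\beta_k=\max\{-\varepsilon_k,(1-\alpha_k)\beta_{k-1}\}$. This *corrected run* always has $z_k\ge0$ for $k\ge1$. It keeps (B2) if the original has it, and it equals the original run with probability at least $1-1/T$. Statements about $v$ refer to the corrected run. Statements about regret refer to the original one.

**Lemma 1.** *For every pair, $B_k$ is non-increasing in $k$ and $B_k\ge U_k$. For a plain state,*
$$v_k=\min(v_{k-1},b_k+z_k),\qquad v^t\ge b^t\ge pv^t.$$
*Under (B2), also $z_k\ge(1-\alpha_k)z_{k-1}+\xi_k$.*

*Proof.* The $U_k$ are non-increasing and at most $H$, which gives the claims on $B_k$ by induction. Since $b_k+z_k\ge0$, clipping at zero has no effect. Since $z_j\ge0$ and $b_j$ is non-increasing, $v_k\ge b_k$. Also $B^t\ge v^t$, so $b^t\ge pv^t$. The last claim is the sum of (1) and (B2). ∎

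In a chain we therefore have, at all times,
$$v(x_i)\ge b(x_i)\ge\min\{v(y_i),v(y_i')\}\ge v(x_{i-1}).\tag{2}$$

**Lemma 2 (Lag).** *Suppose that $x_1,\dots,x_\ell$ have the same count and that $b(x_i)\ge\Delta$ for $1\le i\le\ell$. Suppose that all further episodes visiting these states enter through $x_\ell$, and that the corresponding rates $\eta_k$ sum to at most $\ell/2$. Then $v(x_\ell)\ge\Delta/2$ afterwards.*

*Proof.* Let $a_k(i)=\min(b_k(x_i),\Delta)$ for $i\ge1$, and $a_k(0)=0$. By (2),
$$a_k(i)\ge(1-\eta_k)a_{k-1}(i)+\eta_ka_{k-1}(i-1).$$
So $\sum_ia_k(i)$ starts at $\ell\Delta$ and loses at most $\eta_k\Delta$ per visit. At the end some $a_k(i)$ is at least $\Delta/2$, and (2) concludes. ∎

A *decision state* is an initial state with two actions. The action *safe* follows a private deterministic path with reward $\mu/(4H)$ per step, where $0<\mu\le H$. The action *enter* has reward zero and leads, possibly through a corridor, to a uniformly random element of a set of *targets*. All states reachable after *enter* are plain.

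**Lemma 3 (From upper bounds to regret).** *Suppose that each of $D$ decision states is the initial state of a window of $N_0$ consecutive episodes among the first $T$, and of no earlier episode. Let $\bar v_u$ be the average of $v$ over the targets of the $u$-th decision state at the end of its window. If*
$$\frac1D\sum_u\mathbb E\bar v_u\ge\mu\qquad\text{and}\qquad N_0\ge2+32S/\mu^2,$$
*then $\mathbb ER^T\ge\mu^2DN_0/(16H)-H$.*

*Proof.* Suppose that the two runs agree and $\bar v_u>\mu/2$. By Lemma 1, the index $\overline Q$ of *enter* exceeds $\mu/2$ throughout window $u$. So *safe* is played only when its index exceeds its value $\mu/4$ by more than $\mu/4$.

If it is played $N+1$ times, (B3) gives $N\mu/4\le K\sqrt N$. Hence it is played at most $1+16K^2/\mu^2\le N_0/2$ times, and the window has regret at least $\mu N_0/8$.

Since $\bar v_u\le H$, the average over $u$ of $\mathbb P(\bar v_u>\mu/2)$ is at least $\mu/(2H)$. Thus
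$$\mathbb ER^T\ge\frac{\mu DN_0}8\Big(\frac\mu{2H}-\frac1T\Big),$$
and $DN_0\le T$ finishes the proof. ∎

## C One block

In Appendices C and D, all chains have $q=1/2$. For a count $n\ge100\phi$, define
$$w=\Big\lfloor\frac n{100\phi}\Big\rfloor,\qquad m=\frac1{\eta_n},\qquad\lambda=200\log H,\qquad d=\lceil\lambda m\rceil,\qquad\ell'=1+\Big\lceil\frac{\sqrt m}{240}\Big\rceil.$$
If $\ell'd\le w$, we are in the *noise regime* and set $\ell(n)=\ell'$. Otherwise we are in the *lag regime* and set $\ell(n)=\lceil4w/m\rceil$.

In the noise regime, $\ell(n)\le\min(3\sqrt m,w/m)$. In the lag regime, $w<6\lambda m^{3/2}$. In both cases,
$$\ell(n)\le\min\{25\lambda\sqrt m,\ 4w/m+1\}\le25\lambda w^{1/3}.\tag{3}$$
The last inequality follows by comparing $m$ with $w^{2/3}$.

A *block* is a piece of a chain of length $\ell=\ell(n)\le H$. We label its states $x_i,y_i,y_i'$ for $1\le i\le\ell$, and write $x_0$ for the state below it. A *turn* of the block has two parts.

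- **Sweep** (noise regime only). For $i=1,\dots,\ell$ in order, phase $i$ has a prescribed number of episodes, between $d/2$ and $2d$, that enter the block at $y_i$.
- **Window.** At most $2w$ episodes, possibly selected adaptively, enter at $x_\ell$.

Episodes that avoid the block may be interleaved with these.

**Lemma 4.** *Let $\Delta>0$. Suppose that at the start of a turn:*

1. *each $x_i$ of the block has count $n$, and each $y_i,y_i'$ has count in $[n/4,n]$;*
2. *the upper bounds of the states of the block, and their bias-value functions at their successors, lie in $[\Delta,1.1\Delta]$;*
3. *$v(x_0)\le\Delta/10$.*

*Then, conditionally on the past, $\mathbb E\,v^{\rm end}(x_\ell)\ge c\Delta$ at the end of the turn.*

*Proof.* In the lag regime the rates of the window sum to at most $2w/m\le\ell/2$, and Lemma 2 applies. Consider the noise regime and put $\sigma=\Delta/\sqrt m$.

**Step 1: The martingales.** Each state of the block gets at most $4w$ visits, so all counts stay in $[n/4,2n]$. By regularity, the rates $\eta$ used during the turn lie in $[1/(2m),4/m]$, and those of the $x_i$ are at most $1/m$. The learning rates used by any one state sum to at most $4w\cdot4\phi/n\le0.16$.

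For a given state, renumber its visits during the turn as $k=1,2,\dots$, and its rates accordingly. Index $0$ refers to the start of the turn. Set
$$\Gamma_k=\prod_{j=1}^k(1-\alpha_j)^{-1}\in[1,1.2],\qquad M_k=\sum_{j=1}^k\Gamma_j\xi_j,\qquad F=\max_{j,k}|M_k-M_j|.$$
Lemma 1 gives
$$\Gamma_kz_k-\Gamma_jz_j\ge M_k-M_j\qquad(0\le j\le k).\tag{4}$$

At $y_i$ and $y_i'$ we have $M=0$. At $x_i$ we have $\xi_k=\pm\frac12(f_k(y_i')-f_k(y_i))$ with a fair sign. The formula $f_k=\eta_kU_k-\gamma_kB_{k-1}$ gives $|\xi_k|\le1.1\Delta/m$. The formula $f_k=B_k-B_{k-1}+\alpha_kB_{k-1}$ and the monotonicity of $B_k$ give $\sum_k|\xi_k|\le1.2\Delta$. Therefore
$$|\Gamma_k\xi_k|\le2\Delta/m,\qquad\sum_k(\Gamma_k\xi_k)^2\le2\sigma^2.\tag{5}$$
By Doob's inequality, $\mathbb EF(x_i)\le6\sigma$.

**Step 2: A low final value limits the earlier slack.** For a state $s$ of the block, let $g(s)=v^{\rm end}(s)-pv^{\rm end}\ge0$, where $p$ is the transition of $s$. We have
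$$v^{\rm end}(x_i)-v^{\rm end}(x_{i-1})=g(x_i)+\tfrac12\big(g(y_i)+g(y_i')\big),$$
so $\sum_sg(s)\le2v^{\rm end}(x_\ell)$. We claim that, at every time $t$ of the turn,
$$v^t(s)\le b^t(s)+1.2\,g(s)+F(s).\tag{6}$$

If $v^t(s)=v^{\rm end}(s)$, this follows from $b^t(s)\ge pv^{\rm end}$. Otherwise, let $j$ be the current visit index. Some later visit $k$ has $b_k+z_k=v^{\rm end}(s)$, and hence $z_k\le g(s)$. By (4), $z_j\le1.2\,g(s)+F(s)$. Since $v^t(s)\le b_j+z_j$, this proves (6).

**Step 3: The drop crosses the block.** Let $a_i$ be the value of $v(y_i)$ at the end of phase $i$. Split each phase into three parts of at least $d/7$ episodes. Let $\mathcal N$ be the event that, for each $i<\ell$, the state $y_i'$ is visited at least $d/28$ times in the first part of phase $i+1$. By Hoeffding's inequality, $\mathbb P(\mathcal N^c)\le He^{-d/56}\le1/4$.

Suppose that a state is visited at least $d/28$ times while the upper bounds of its successors are at most $a$. Afterwards,
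$$b\le a+1.1\Delta e^{-d/(56m)}\le a+\Delta/H^3.$$
At the start of phase $i+1$ we have $v(x_{i-1})\le v(y_i)=a_i$. On $\mathcal N$, apply the last display and (6) to $y_i'$ in the first part, to $x_i$ in the second, and to $y_{i+1}$ in the third. This gives
$$a_{i+1}\le a_i+3\Delta/H^3+1.2\big(g(y_i')+g(x_i)+g(y_{i+1})\big)+F(x_i).$$
In the same way, $a_1\le\Delta/10+\Delta/H^3+1.2\,g(y_1)$. Hence, on $\mathcal N$, for all $i\le\ell-1$,
$$a_i\le0.15\Delta+2.4\,v^{\rm end}(x_\ell)+\sum_{j\le\ell-2}F(x_j).$$

The last sum has mean at most $6\sigma\sqrt m/240=\Delta/40$, so it exceeds $\Delta/10$ with probability at most $1/4$. If $\mathbb P(v^{\rm end}(x_\ell)>\Delta/10)\ge1/4$, the lemma holds. Otherwise,
$$\mathbb P(a_i\le\Delta/2)\ge1/4\qquad\text{for all }i\le\ell-1.\tag{7}$$

**Step 4: Each crossing can leave a lasting error.** Fix $i\le\ell-1$. Condition on the history up to the end of phase $i$, and suppose that $a_i\le\Delta/2$. Neither $x_i$ nor $y_i'$ has been visited yet in this turn. Let $\tau=\lceil m/40\rceil$. Phase $i+1$ visits $x_i$ at least $\tau$ times.

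Before the $k$-th visit of $x_i$, for $k\le\tau$, both states have had fewer than $m/40$ updates, each with rate at most $4/m$. Their bias-value functions have thus kept at least $9/10$ of their size. So
$$U_k(y_i')\ge0.9\Delta,\qquad U_k(y_i)\le0.5\Delta,\qquad B_{k-1}(y_i),\,B_{k-1}(y_i')\in[0.9\Delta,1.1\Delta].$$
It follows that
$$|\xi_k|\ge\tfrac12(0.4\eta_k-0.2\gamma_k)\Delta\ge\frac{\Delta}{20m}\qquad(k\le\tau).$$

By (5) and Lemma 6(a), there is $c_1\le1/2$ such that $M_\tau\ge2c_1\sigma$ with probability at least $c_1$. By (5) and Lemma 6(b), $M$ then stays above $c_1\sigma$ until the end of the turn with probability at least $c_1^2/3$. Together with (7), this shows that the event
$$\mathcal E_i=\{M_k(x_i)\ge c_1\sigma\text{ for all }k\ge\tau\}$$
has probability at least $c_1^3/12$.

On $\mathcal E_i$, inequality (4) gives $z_k\ge c_1\sigma/2$ for $k\ge\tau$. For $k<\tau$ we have $b_k\ge0.9\Delta$. Lemma 1 and (2) then yield
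$$v^{\rm end}(x_i)\ge\min\{0.9\Delta,\ v^{\rm end}(x_{i-1})+c_1\sigma/2\}.$$
Off $\mathcal E_i$ we still have (2). Since $(\ell-1)c_1\sigma/2\le0.9\Delta$, induction on $i$ gives
$$v^{\rm end}(x_\ell)\ge\frac{c_1\sigma}2\sum_{i<\ell}\mathbf 1_{\mathcal E_i}.$$
Take expectations and use $\ell-1\ge\sqrt m/240$. ∎

## D Proof of Theorems 1 and 2

Given integers $D_1,\dots,D_J$, define
$$n_1=\lfloor H/4\rfloor,\qquad w_j=\lfloor n_j/(100\phi)\rfloor,\qquad n_{j+1}=D_jw_j.$$

**Proposition 1.** *There are universal constants $\vartheta\in(0,1)$ and $C_0\ge1$ with the following property. Suppose that the $D_j$ are powers of two and that*
$$D_j\ge\max(200\phi,C_0J),\qquad\sum_{j\le J}D_j\,\ell(n_j)\le H/10,\qquad\vartheta^{2J}Hw_J\ge1.\tag{8}$$
*Then there are an MDP and a sequence of initial states such that, for every $T\ge2Sn_{J+1}$ and every bonus satisfying (B1)–(B3),*
$$\mathbb ER^T\ge\frac{\vartheta^{2J}HSn_{J+1}}{256J}.$$

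*Proof.* By (8), the $n_j$ are non-decreasing and $J\le\sqrt H$. Let $W$ be the largest power of two with $(J+3)W\le S$. Then $W\ge S/(8J)\ge H$, so every $D_j$ divides $W$.

**Step 1: The MDP.** Level $j\le J$ consists of $W$ parallel chains. Each has $D_j$ blocks of length $\ell(n_j)$, numbered from the bottom. Level $J$ begins at step 3. It is followed by levels $J-1,\dots,1$, with one free step between consecutive levels.

A *random entry* to a position in level $j$ is a corridor whose last state jumps to that position in a uniformly chosen chain of level $j$. We add the following connections.

- Each chain has a private corridor from an initial state to its top.
- The bottom of each chain of level 1 starts a private corridor that runs to step $H$.
- For each position of a state $y_i$ in each level, there is an initial state with a random entry to that position.
- For $j<J$, divide the chains of level $j+1$ into $D_j$ equal groups. The bottoms of group $u$ lead to a common random entry to the top of block $u$ of level $j$.
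- For each $u\le D_J$, there is a decision state with $\mu=\vartheta^JH$. Its targets are the tops of block $u$ in the chains of level $J$.

The levels end by step $2+0.4H$, so the final corridors have more than $n_1+1$ states. Each step contains at most $2W$ states of chains or final corridors, $JW$ states of the corridors to the tops, and $0.3H$ other states. The total is at most $S$.

**Step 2: The initial states.** To *load* a chain of level $j$ is to send $n_j$ episodes through the private corridor to its top. First load all chains of level 1. Then, for $j=1,\dots,J$, and within each $j$ for $u=1,\dots,D_j$, do the following, with $d$ and $\ell$ computed from $n_j$.

1. In the noise regime, for $i=1,\dots,\ell$, send $Wd$ episodes through the random entry to $y_i$ in block $u$.
2. If $j<J$, load the chains in group $u$ of level $j+1$. This sends $(W/D_j)n_{j+1}=Ww_j$ episodes through the random entry to the top of block $u$. If $j=J$, start $Ww_J$ episodes in the $u$-th decision state.

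This takes at most $Wn_1+2W\sum_jn_{j+1}\le2Sn_{J+1}$ episodes. Any later initial states are arbitrary.

**Step 3: One level.** Fix a chain of level $j$, and write $D=D_j$. At the end of its loading, let $\Delta_0$ be the upper bound of its bottom and $\Delta_u$ that of the top of block $u$. By (2), $\Delta_0\le\dots\le\Delta_D\le H$. Let $Y_u$ be the upper bound of the top of block $u$ after the two operations for $(j,u)$.

Let $\mathcal C$ be the event that $\Delta_0\ge He^{-D/100}$ and that every $y_i,y_i'$ of the chain got at least $n_j/4$ visits during loading. By Hoeffding's inequality,
$$\mathbb E[\Delta_0\mathbf 1_{\mathcal C}]\ge\mathbb E\Delta_0-He^{-D/100}-H^2e^{-n_1/8}.$$

Call block $u\ge2$ *flat* if $\Delta_u\le1.05\Delta_{u-1}$. On $\mathcal C$, this inequality fails for at most $D/(100\log1.05)\le D/4$ indices. So at least $D/2$ blocks are flat.

Condition on the history up to the end of loading, assume $\mathcal C$, and take a flat block $u$. Put $\Delta=\Delta_{u-1}$. By Lemma 1, all quantities in condition 2 of Lemma 4 are at least $\Delta$. The two entries of the bias-value function of $x_i$ have mean at most $\Delta_u$, so each is at most $2\Delta_u-\Delta\le1.1\Delta$. These entries in turn bound $v$ and $b$ at $y_i$ and $y_i'$.

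The block is not visited between loading and its own operations. So conditions 1 and 2 of Lemma 4 hold when these operations begin. At that time, either $Y_{u-1}>\Delta/10$ or condition 3 holds.

In the second case, draw in advance, for each episode of the two operations, the chain of level $j$ that its random entry would select. The numbers of draws of our chain are binomial, with mean $d$ for each phase and mean $w_j$ for the window. By the Chernoff and Markov inequalities, they satisfy the bounds of a turn with probability at least $1/2-2He^{-d/8}\ge1/3$. The draws are independent of the past and of the transitions inside the chain, so Lemma 4 applies conditionally on them.

In both cases the conditional mean of $Y_{u-1}+Y_u$ is at least $c\Delta\ge c\Delta_0$. Summing over the flat blocks gives, for a universal $\vartheta\in(0,1)$,
$$\frac1D\sum_u\mathbb EY_u\ge2\vartheta\big(\mathbb E\Delta_0-He^{-D/100}-H^2e^{-n_1/8}\big).\tag{9}$$

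**Step 4: All levels.** At level 1 we have $\Delta_0=H$. Indeed, the updates use $\overline V^{t-1}$, so a decrease travels up the final corridor by at most one step per episode.

For a chain in group $u$ of level $j+1$, Lemma 1 shows that $\Delta_0$ is at least the average of $Y_u$ over the chains of level $j$.

Choose $C_0$ so that $e^{-C_0J/100}\le\vartheta^J/4$ for all $J\ge1$. Since $J\le\sqrt H$, we also have $He^{-n_1/8}\le\vartheta^J/4$. Averaging (9) over the chains, induction on $j$ shows that the average of $\mathbb EY_u$ over the blocks and chains of level $j$ is at least $\vartheta^jH$.

**Step 5: The regret.** Apply Lemma 3 with $N_0=Ww_J\ge Sw_J/(8\sqrt H)$. Its condition on $N_0$ holds because $32S/\mu^2\le32Sw_J/H$ by (8). We obtain
$$\mathbb ER^T\ge\frac{\vartheta^{2J}HSn_{J+1}}{128J}-H.$$
By (8) the first term is at least $S/128\ge2H$, which proves the proposition. ∎

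**Proof of Theorem 1.** Set
$$J_0=\lceil\log_{3/2}\log_2H\rceil,\qquad L=\frac H{250\lambda J_0},\qquad\rho_j=\frac L{200\phi\,w_j^{1/3}}.$$
As long as $\rho_j\ge4C_0J_0$, let $D_j$ be the largest power of two that is at most $L/w_j^{1/3}=200\phi\rho_j$. Let $J$ be the last index for which this is done. Since $w_1\le H/\phi$ and $\phi\le H/\log^2H$, we have $\rho_1\ge c(\log H)^{1/3}/J_0$, so $J\ge1$.

For $j\le J$ we have $w_{j+1}\ge D_jw_j/(200\phi)\ge\rho_jw_j/2$. Hence
$$\rho_{j+1}/2\le(\rho_j/2)^{2/3}.$$
As $\rho_1\le H$, the procedure stops with $J\le J_0$.

We check (8). First, $D_j\ge400\phi C_0J_0$. Second, (3) gives $D_j\ell(n_j)\le25\lambda L=H/(10J_0)$. Third, $\vartheta^{2J}\ge(\log H)^{-C}\ge1/H$.

Finally, $\rho_{J+1}<4C_0J_0$ and $\rho_J\ge1$ give
$$\frac{cH^3}{\phi^2\lambda^3J_0^6}\le100\phi\,w_{J+1}\le n_{J+1}\le Lw_J^{2/3}\le\frac{H^3}{2\phi^2}.$$
Proposition 1 concludes. ∎

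**Proof of Theorem 2.** Here $\phi=1$, and (3) gives $\ell(n)\le25\lambda\kappa$ for all $n\ge100$. Let $D$ be the largest power of two that is at most $\sqrt{H/(250\lambda\kappa)}$. Take $J=\lfloor D/C_0\rfloor$ and $D_j=D$ for all $j$. Then
$$J\ge c\sqrt{H/(\kappa\log H)}\ge c\log^{3/2}H.$$

The first two conditions of (8) hold by construction. The third holds because $n_{j+1}\ge(D/200)n_j$, so that $w_J\ge(D/200)^{J-1}\ge\vartheta^{-2J}$.

Let $T=2Sn_{J+1}\le2SH^{J+1}\le Se^H$. Then $\sqrt{H^3ST}+H^4S\le3H^4S\sqrt{n_{J+1}}$. Proposition 1 gives, for large $H$,
$$\frac{\mathbb ER^T}{\sqrt{H^3ST}+H^4S}\ge\frac{\big(\vartheta^2\sqrt{D/200}\big)^J}{768JH^3}\ge e^J.\qquad∎$$

## E Proof of Theorem 3

With a fixed initial state we cannot schedule a sweep, so we use rare transitions. The upper bound of a rare successor changes just after it is sampled. By the time it is sampled again, the bias-value function has absorbed the change, and the momentum misses it. Set
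$$L=\lfloor H/3\rfloor,\qquad q=\frac{2000\log H}H,\qquad N=\Big\lfloor\frac{10^{-6}H^{3/2}}{\log^2H}\Big\rfloor,\qquad d=\Big\lceil\frac{200N\log^2H}H\Big\rceil.$$
For large $H$ we have $\sum_{k\le2N}1/k\le2\log H$, $\;2Nq^2d\le1/32$, $\;\lceil N/d\rceil\le L$ and $qd=o(1)$.

**Lemma 5.** *Let $\alpha_k=1/k$, and suppose that $\beta_k\ge0$ and $z_k\ge0$ always. If a chain of length $L$ and parameter $q$ is entered only at its top and is traversed at least $2N$ times, then $\mathbb Ev_N(x_L)\ge H/4$.*

*Proof.* If $N\eta_N\le L/(4\log H)$, regularity gives $\sum_{k\le N}\eta_k\le L/2$, and Lemma 2 applies with $\Delta=H$. Otherwise, for all $k\le2N$,
$$\eta_k\ge\frac{\eta_N}2\ge\frac H{32N\log H},\qquad\text{so}\qquad d\eta_k\ge6\log H.\tag{10}$$

**Step 1: A lower bound at one state.** Fix $i$ and consider the state $x_i$. Let $\chi_k$ indicate that its $k$-th visit is *rare*, meaning that it leads to $y_i'$. Define
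$$\omega_k=B_{k-1}(y_i)-B_k(y_i),\qquad g_k=B_k(y_i)-v_{k-1}(x_{i-1}).$$
Both are non-negative and determined before the $k$-th traversal, and $\omega_1=0$. We have
$$kf_k(y_i)=kB_k(y_i)-(k-1)B_{k-1}(y_i)=B_k(y_i)-(k-1)\omega_k.$$

Let $\mathcal G_i$ be the event that any two rare visits among the first $2N$ are more than $d$ apart. The upper bound of $y_i'$ changes only at rare visits. So on $\mathcal G_i$, at a rare visit $k$, (10) gives $(B_{k-1}-U_k)(y_i')\le H^{-5}$. At the first rare visit this difference is zero. Hence
$$kf_k(y_i')=U_k(y_i')-k\gamma_k(B_{k-1}-U_k)(y_i')\ge v_{k-1}(x_{i-1})-H^{-3}.$$

Put
$$G_k=\sum_{j\le k}\chi_j(j-1)\omega_j,\qquad X=\sum_{j\le2N}\frac{\chi_jg_j}j.$$
By (1), $kQ_k=\sum_{j\le k}jf_j(s_j')$. Therefore, on $\mathcal G_i$,
$$Q_k\ge B_k(y_i)+G_k/k-X-H^{-3}.$$
The sequence $B_k(y_i)+G_k/k$ is non-increasing and at most $H$. Since $\beta\ge0$, the same lower bound holds for $v_k(x_i)$.

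On every outcome we also have $v_k(x_i)\ge b_k(x_i)\ge v_{k-1}(x_{i-1})+(1-q)g_k$. Combining the two bounds,
$$v_k(x_i)\ge v_k(x_{i-1})+\frac{g_k}2+\mathbf 1_{\mathcal G_i}\frac{G_k}k-X-H^{-3}.\tag{11}$$

**Step 2: A potential.** Let $\Psi_i=\sum_{k\le2N}v_k(x_i)/k\in[0,2H\log H]$. Divide (11) by $k$, sum, and take expectations. Since $\mathbb EX=q\,\mathbb E\sum_kg_k/k$ and $2q\log H\le1/2$, the terms $g_k/2$ absorb the terms $X$. Also $\sum_{k=j}^{2N}k^{-2}\ge1/(2j)$ for $j\le N$. Thus
$$\mathbb E\Psi_i-\mathbb E\Psi_{i-1}\ge\frac14\sum_{j\le N}\mathbb E[\mathbf 1_{\mathcal G_i}\chi_j\omega_j]-H^{-2}.$$

Call $(i,j)$ *clear* if the rare visits of $x_i$ before visit $j$ are more than $d$ apart, and none of the visits $j-d,\dots,j-1$ is rare. Given the past and that $(i,j)$ is clear, the event $\mathcal G_i\cap\{\chi_j=1\}$ has probability at least $q(1-qd-2Nq^2d)\ge q/2$. Write $\omega_{i,j}$ for $\omega_j$ at $x_i$. Summing over $i$ gives
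$$2H\log H+1\ge\frac q8\,\mathbb EZ,\qquad\text{where}\quad Z=\sum_{i\le L}\sum_{j\le N}\omega_{i,j}\mathbf 1\{(i,j)\text{ clear}\}.\tag{12}$$

**Step 3: A drop cannot avoid the clear pairs.** Let $\mathcal L$ be the event that, for every sequence $1\le j_1\le\dots\le j_L\le N$, at least $L/2$ of the pairs $(i,j_i)$ are clear. We claim that $\mathbb P(\mathcal L)\ge3/4$.

Each $\mathcal G_i$ fails with probability at most $2Nq^2d\le1/32$. So more than $L/4$ of them fail with probability at most $1/8$.

Divide $\{1,\dots,N\}$ into at most $L$ consecutive cells of length $d$, the last possibly shorter. There are at most $4^L$ non-decreasing sequences of $L$ cells. Fix one. Independently over $i$, the state $x_i$ has a rare visit in its cell or the preceding cell with probability at most $2qd$. So the probability that this happens for more than $L/4$ indices, for some sequence, is at most $8^L(2qd)^{L/4}\le1/8$. This proves the claim.

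**Step 4: Conclusion.** Suppose that $\mathbb P(v_N(x_L)<H/2)>1/2$. Then this event and $\mathcal L$ occur together with probability at least $1/4$. Assume that both occur.

For $a\in(H/2,H)$, let $j_i(a)$ be the first $j$ with $b_j(x_i)\le a$. By (2), these indices are at most $N$ and non-decreasing in $i$. Hence
$$\sum_{i\le L}\sum_{j\le N}\big(b_{j-1}(x_i)-b_j(x_i)\big)\mathbf 1\{(i,j)\text{ clear}\}\ge\int_{H/2}^H\#\{i:(i,j_i(a))\text{ clear}\}\,da\ge\frac{LH}4.$$
The coordinate $y_i'$ contributes at most $qH$ to the total decrease of $b(x_i)$. So $Z\ge LH/4-LqH\ge LH/5$.

The right side of (12) is then at least $qLH/160\ge3H\log H$, a contradiction. Thus $v_N(x_L)\ge H/2$ with probability at least $1/2$. ∎

**Proof of Theorem 3.** The initial state is a decision state with $\mu=H/5$. Its targets are the tops of $W=\lfloor S/3\rfloor$ disjoint chains as in Lemma 5, each continued by a corridor to step $H$. Let $N_0=\lfloor WN/20\rfloor\le H^{3/2}S$.

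By Markov's inequality, a given chain is traversed more than $N$ times in the first $N_0$ episodes with probability at most $1/20$. For the analysis only, continue after episode $N_0$ by sending episodes through this chain, with bonus $\max(-\varepsilon_k,0)$, until it has at least $2N$ traversals. Lemma 5 applies to this extended run. Since upper bounds are non-increasing,
$$\mathbb Ev^{N_0}(x_L)\ge H/4-H/20=\mu.$$
Lemma 3 with $D=1$ now gives $\mathbb ER^T\ge HN_0/400-H\ge cH^{5/2}S/\log^2H$. ∎

## F Technical lemmas

### F.1 Two standard martingale inequalities

**Lemma 6.** *Let $(X_k)$ be a martingale of finite length with $X_0=0$.*

*(a) If its first $\tau$ increments have absolute values in $[s/40,s]$, then $\mathbb P(X_\tau\ge cs\sqrt\tau)\ge c$.*

*(b) If its final value has second moment at most $V$, then $\mathbb P(\min_kX_k\le-x)\le V/(V+x^2)$ for all $x>0$.*

*Proof.* (a) We have $\tau s^2/1600\le\mathbb EX_\tau^2\le\tau s^2$, and Azuma's inequality gives $\mathbb EX_\tau^4\le C\tau^2s^4$. By Hölder's inequality,
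$$\mathbb EX_\tau^+=\tfrac12\mathbb E|X_\tau|\ge\frac{(\mathbb EX_\tau^2)^{3/2}}{2(\mathbb EX_\tau^4)^{1/2}}\ge cs\sqrt\tau.$$
Apply the Paley–Zygmund inequality to $X_\tau^+$.

(b) Apply Doob's maximal inequality to the submartingale $(V/x-X_k)^2$. ∎

### F.2 The bonus of UCBMQ

For confidence level $\delta=1/T$, the bonus of UCBMQ is given by
$$k\beta_k=2\sqrt{\zeta k\hat\sigma_k^2}+53H^3\zeta\log T+\frac1{H\log T}\sum_{j\le k}j\gamma_j(B_{j-1}-U_j)(s_j'),$$
where $\zeta=O(\log(HSAT))$ and $\hat\sigma_k^2$ is the empirical variance of $U_1(s_1'),\dots,U_k(s_k')$.

**Lemma 7.** *With the rates of UCBMQ and $T\ge3$, this bonus satisfies (B1)–(B3) with $K=O(H^4\zeta\log^2T)$.*

*Proof.* Ménard et al. (2021, Appendix D) prove that, with probability at least $1-\delta$, we have $|Q_k-r-pB_k|\le\beta_k$ for all pairs and all visits. This gives (B1). Each of the three terms of $k\beta_k$ is non-decreasing in $k$, which gives (B2).

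On a private deterministic path, all counts are equal, $\varepsilon_k=0$, and all upper bounds are optimistic. Let $E_h$ be the sum in (B3) for the pair at step $h$. The sum in the last term of $k\beta_k$ equals $\sum_{j\le k}U_j-kB_k$, which is at most $\sum_{j\le k}(U_j-V^\star)$. The total weight of a given $U_j$ in $B_1,B_2,\dots$ is at most $1+1/H$ (Jin et al., 2018, Lemma 4.1). Using $\sum_{k\le N}1/k\le2\log T$, we get
$$E_h\le(1+3/H)(H+E_{h+1})+4H\sqrt{\zeta N}+106H^3\zeta\log^2T.$$
Unfolding this from $E_{H+1}=0$ gives (B3). ∎
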